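# SUBLINEAR WASTE FOR EVERY LIST OF SMALL RECTANGLES WHEN ROTATIONS ARE ALLOWED

Claude

*Autonomous unpublished manuscript*

We prove that, for an absolute constant $C$, every list of rectangles with sides at most 1 and total area at most $x^2-Cx^{3/5}$ can be packed into a square of side $x$, provided that the rectangles may be rotated by arbitrary angles. Axis-parallel packings can be forced to waste an area of order $x$. The exponent $3/5$ is the best published one even for identical unit squares. In every fixed dimension $d\ge2$, freely rotated boxes with sides at most 1 fit into a cube of side $x$ as soon as their volume is at most $x^d-C_dx^{d-1-4/(7d-4)}$.

## 1. Introduction.

**1.1. Results.** We study the following cutting-stock question. A large sheet is given, together with a demand list $L$ of small rectangles, which may all be different. By how much must the area of the sheet exceed the total area $s(L)$ of the demand for a packing to be guaranteed?

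Kenyon and Rémila (2000) place narrow rectangles on shelves, relying on the analysis of Coffman et al. (1980): rectangles of width at most $1/k$ fill a strip of width 1 with relative loss about $1/k$. In their closing remarks they point out that materials such as glass allow rotations, and that oblique angles can help even for squares. We show that oblique angles improve the order of magnitude of the guarantee for *all* lists of small rectangles.

DEFINITION 1. The *universal waste* $W^*(x)$ is the infimum of the numbers $\omega\ge 0$ such that every finite list of rectangles with sides at most 1 and area at most $x^2-\omega$ can be packed into a square of side $x$, arbitrary rotations being allowed.

THEOREM 1. *There is a constant $C$ with the following property. Let $R$ be a rectangle with shorter side $x\ge1$, and let $L$ be a finite list of rectangles with sides at most 1. If*
$$s(L)\le(1-Cx^{-7/5})\,\mathrm{area}(R),$$
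*then $L$ can be packed into $R$ using arbitrary rotations. In particular, $W^*(x)=O(x^{3/5})$.*

In every dimension the waste can be made of smaller order than the surface of the container. Put $\beta_d=7d/(7d-4)$, so that $\beta_2=7/5$ and $\beta_d>1$.

THEOREM 2. *For every $d\ge2$ there is a constant $C_d$ with the following property. Let $R$ be a $d$-dimensional box with shortest side $x\ge1$. Every finite list of boxes with sides at most 1 and total volume at most $(1-C_dx^{-\beta_d})\,\mathrm{vol}(R)$ can be packed into $R$ using arbitrary rotations.*

For strip-packing we obtain the following bounds.

THEOREM 3. *Let $k$ be sufficiently large, and let $L$ be a finite list of rectangles with both sides at most $1/k$. Using arbitrary rotations, $L$ can be packed into a strip of width 1 and height $(1+O(k^{-3/2}))s(L)+O(k^{-1/2})$. If $s(L)\ge1$, then height $(1+O(k^{-7/5}))s(L)$ also suffices.*

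Area conditions for packing unequal pieces go back to Moon and Moser (1967) and Meir and Moser (1968). Shelf arguments of this kind give $W^*(x)=O(x)$. No axis-parallel method does better, since at most $\lfloor x\rfloor^2$ axis-parallel unit squares fit into the square.

Erdős and Graham (1975) discovered that *unit squares* can be packed with waste $O(x^{7/11})$ if some of them are tilted. The exponent was lowered by Chung and Graham (2009), and then to $5/8$ by Wang et al. (2016). The bound $O(x^{3/5})$ was claimed by Chung and Graham (2020), and proved by Bui (2025) and by McClenagan (2026). Roth and Vaughan (1978) showed that the waste is $\Omega(x^{1/2})$ when $x-1/2$ is an integer. All these results concern congruent pieces. To our knowledge, no bound $o(x)$ was known for $W^*(x)$. Theorem 1 contains the bound of Bui and McClenagan as a special case. We do not prove that its exponent is optimal.

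**1.2. Methods.** The constructions for unit squares cover most of the sheet by a perfect grid and tilt squares only in a narrow margin. With unequal pieces there is no grid to start from. Shelves lose an area of order $x$ along their uneven tops, and again at their ragged ends. Rounding does not reduce the problem to congruent pieces either. Rounding all sides to multiples of $\tau$ costs about $\tau x^2$, so we would need $\tau\ll1/x$, and this leaves more possible sizes than there are pieces.

Our main idea is to *manufacture* congruent rectangles. Rows of pieces are stacked so that two stacks have complementary profiles and join into a block. The blocks are then divided into groups with the same total width and the same total height, and each group is arranged as a Latin square. The resulting rectangles, called panels, are exactly congruent, and they replace the grid. The groups are found with the only outside result that we need.

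THEOREM 4 (ERDŐS AND RADO 1960). *Every family of more than $j!\,(p-1)^j$ distinct sets of size $j$ contains $p$ sets whose pairwise intersections are all equal.*

The margin is filled by one long block, sheared and tilted as in Erdős and Graham (1975). This leaves two thin wedges. We fill them with quadrilaterals in which sliding rows meet sliding columns along a staircase. For unit squares this device is due to Bui (2025); see also McClenagan (2026). We prove the version that we need, in which the tile changes from one quadrilateral to the next. The pigeonhole principle supplies just enough nearly equal pieces for it.

Three smaller ideas are also borrowed. Erdős and Sárközy (1992) used Theorem 4 to find disjoint sets with equal sums. Finding a symmetric subset by averaging is standard (see Banakh et al. 2000). Lemma 2 is a simple form of differencing (Karmarkar and Karp 1982).

## 2. The algorithm.

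**2.1. Definitions.** The members of a list are called *pieces*, and $s(L)$ denotes their total area or volume. A *packing* into a region places congruent copies of the pieces in the region, with disjoint interiors. Its *waste* is the measure of the uncovered part. We say that $L$ *fills* a region with waste at most $\omega$ if some sublist of $L$ has such a packing. Unused pieces remain available for later steps.

We write $f\asymp g$ when $f/g$ lies between two positive constants. Implicit constants depend only on the dimension and on the constants implicit in the hypotheses, never on the list. In the lemmas, $x$ is assumed to be sufficiently large.

LEMMA 1. *Let $\ell\ge1$, and let $L$ consist of rectangles of width at most 1 whose heights lie in an interval of length 1. Apart from a remainder of total width less than $\ell$, the list can be arranged in rows of length in $[\ell,\ell+1)$ whose bounding rectangles have total waste at most $\ell+1$.*

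PROOF. Sort by nonincreasing height, and close a row as soon as its length reaches $\ell$. The waste of a row is at most $\ell+1$ times the difference between its first and last heights. These differences sum to at most 1. □

We call such a bounding rectangle a *bar*, and we call its height its *thickness*.

A list is *normal* if all sides lie in $[1/2,1]$. Any list with sides at most 1 can be *normalized* as follows. Apply Lemma 1 with $\ell=1$, and put the remainder into a unit square. Turn the resulting rectangles by 90 degrees, apply the lemma again with $\ell=1$, and put the new remainder into a $1\times2$ rectangle. All pieces now lie in rectangles with sides in $[1,2]$, with total waste at most 7. Regard these rectangles as the new pieces, and scale everything by $1/2$.

LEMMA 2. *Consider a sequence of packets, each consisting of $T$ numbers that differ by at most $\delta$. The packets can be dealt to $T$ piles, one number from each packet to each pile, so that after every packet the sums of the piles differ by at most $\delta$.*

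PROOF. Give the largest number to the smallest pile, the second largest to the second smallest, and so on. The new difference between two piles is a difference of two numbers in $[0,\delta]$. □

In particular, every pile stays within $\delta$ of the sum of the means of the packets dealt so far.

**2.2. From unequal pieces to congruent panels.**

*2.2.1. From bars to blocks.* A *block* is a rectangle containing two stacks of horizontal bars, one flush with its left side and one flush with its right side.

LEMMA 3. *Let $\ell\ge2$ and $y\ge1$, and let $J,M$ be positive integers. Suppose that we have*
$$n\ge100J\max(M,\,y\sqrt M)$$
*bars made of normal pieces, with lengths in $[\ell,\ell+1)$. Then we can build $J$ congruent blocks, each from $\Theta(y)$ of these bars, some of which lose two pieces. Their common width is $2\ell+\sigma/M$ for an integer $0\le\sigma\le2M$, and their common height lies in $[y,y+8]$. Apart from the waste originally inside its bars, each block has waste*
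$$O(1+y/M+\ell JM/n).$$

PROOF. *Packets.* Round each length up to a number $\ell+i/M$ with $i\in\{0,\dots,M\}$, and call $i$ the *index* of the bar. This costs at most $1/M$ per bar. Divide $[1/2,1]$ into $g=\lfloor n/(8JM)\rfloor$ intervals of length $\delta=1/(2g)$. Then $\delta\le1/2$ and $\delta=O(JM/n)$.

Form packets of $2J$ bars that have the same index and thicknesses in the same interval. Fewer than $2J(M+1)g\le n/2$ bars are left over, so there are at least $n/(4J)\ge25$ packets. The *mass* of a packet is its mean thickness.

Set six packets aside, and let $e\in[3,6]$ be their total mass. Remove the last two pieces from each of their bars. These bars now have length at most $\ell$, and we treat them as bars of index 0, at a cost of $O(1)$ each.

*A symmetric profile.* Let $\mu(i)$ be the total mass of the other packets of index $i$, with $\mu(i)=0$ outside $\{0,\dots,M\}$. Then $\bar\mu=\sum_i\mu(i)\ge n/(16J)$. We claim that some $\sigma\in\{0,\dots,2M\}$ satisfies
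$$\sum_i\min(\mu(i),\mu(\sigma-i))\ \ge\ \frac{\bar\mu}{3\sqrt M}\ \ge\ y.$$
The second inequality follows from the bound on $n$. For the first, take $\sigma=2i$ if some $\mu(i)$ is at least $\bar\mu/\sqrt M$. Otherwise, summing the left side over the $2M+1$ values of $\sigma$ gives
$$\sum_{i,i'}\min(\mu(i),\mu(i'))\ \ge\ \frac{\bar\mu^2}{\max_i\mu(i)}\ \ge\ \bar\mu\sqrt M,$$
and the claim follows by averaging.

Scaling down, we get a function $\nu$ with $0\le\nu\le\mu$, $\nu(i)=\nu(\sigma-i)$ and $\sum_i\nu(i)=y$. Put $N(i)=\sum_{i'\le i}\nu(i')$. By symmetry,
$$N(i-1)+N(\sigma-i)=y,\qquad \sum_i i\,\nu(i)=\sigma y/2. \tag{1}$$

*The stacks.* Select the six special packets first. Then, for $i=0,1,\dots,M$ in turn, select packets of index $i$ for as long as the total selected mass is less than $e+N(i)$. There are enough of them because $\nu\le\mu$. After step $i$, the selected mass lies in $[e+N(i),e+N(i)+1)$. Nothing is selected at a step with $\nu(i)=0$, so no selected index exceeds $\sigma$.

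Deal the selected packets, in this order, to $2J$ stacks by Lemma 2. In every stack and for every $i\ge0$, the bars of index at most $i$ have total thickness in
$$[\,e+N(i)-1/2,\ e+N(i)+3/2\,). \tag{2}$$
Let $H$ be the height of the tallest stack. Then $y\le H<y+e+3/2$, and every stack has height at least $H-\delta$.

Pair the stacks. In a rectangle of width $2\ell+\sigma/M$ and height $H$, put one stack in the lower left corner. Turn the other by 180 degrees and put it in the upper right corner.

Suppose that a left bar of index $i$ overlaps a right bar of index $i'$ at height $z$. Then $i+i'>\sigma$, and so $i,i'\ge1$. By (2),
$$z\ge e+N(i-1)-\tfrac12,\qquad H-z\ge e+N(i'-1)-\tfrac12\ge e+N(\sigma-i)-\tfrac12 .$$
By (1), $H\ge y+2e-1\ge y+e+2$, a contradiction. Hence the block is a valid packing.

*The waste.* By (2), the bars of index greater than $i$ in a stack have total thickness $y-N(i)+O(1)$. Using (1), the rounded bars of a stack therefore have area at least
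$$\ell(H-\delta)+\frac1M\sum_{i=0}^{M-1}\bigl(y-N(i)\bigr)-O(1)=\ell(H-\delta)+\frac{\sigma y}{2M}-O(1).$$
The block has area $2\ell H+\sigma y/M+O(1)$, so the rounded bars leave only $O(1+\ell\delta)$ uncovered. Rounding and shortening add $O(1+y/M)$. □

*2.2.2. From blocks to panels.* Different applications of Lemma 3 give blocks whose sides differ by $O(1)$. We now remove these differences.

LEMMA 4. *Let $L$ be a normal list with $\asymp x^2$ pieces. There are $U=O(x^{13/20})$ and $V=O(x^{19/20})$ such that disjoint sublists of $L$ can be packed into copies of the $U\times V$ rectangle, called panels, with total waste $O(x^{3/5})$. The panels have total area at least $c_1x^2$, for a constant $c_1>0$.*

PROOF. Put
$$\ell=x^{3/5},\qquad M=\lceil x^{4/5}\rceil,\qquad y=x^{9/10},\qquad J=\lceil x^{1/20}\rceil .$$
Lemma 1 gives $\asymp x^{7/5}$ bars with total waste $O(x^{3/5})$. Apply Lemma 3 repeatedly, for as long as half of these bars remain. This is allowed because $J\max(M,y\sqrt M)=O(x^{27/20})$. We obtain $T\asymp x^{9/20}$ *types* of blocks, with $J$ congruent blocks of each type.

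Round the height of each type up to a number $y+i/M$, with $i$ an integer, at a cost of $O(1)$ per block. The size of a type is now described by a vector $(\sigma,i)\in\{0,\dots,8M\}^2$. There are $TJ\asymp x^{1/2}$ blocks. Each has waste $O(x^{1/10})$, apart from the original waste of its bars.

*Groups with equal sums.* Let $p=\lceil T/J\rceil\ge2$, and start with $p$ empty groups. Suppose that at least $T/2$ types are unassigned. The vector sums of their 40-element subsets take $O(M^2)$ values. Hence $\Omega(T^{40}x^{-8/5})$ of these subsets have the same sum. This exceeds $40!\,(p-1)^{40}=O(T^{40}x^{-2})$, so Theorem 4 applies.

Remove the common intersection from the $p$ sets that the theorem provides. What remains are $p$ disjoint nonempty sets with equal cardinalities and equal sums. Add one of them to each group, and repeat. In the end the groups contain at least $T/2$ types. They all have the same cardinality $g\le T/p\le J$, the same sum of widths $U$, and the same sum of heights $V$. The bounds on $U$ and $V$ follow.

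*Latin squares.* Let a group have sizes $U_i\times V_i$, for $0\le i<g$. For $0\le u,v<g$, put a block of type $(u+v)\bmod g$ in column $u$ and row $v$. Its abscissa is the total width of the preceding blocks of its row. Its ordinate is the total height of the preceding blocks of its column. Every row and every column contains each type once, so all the blocks lie in $[0,U]\times[0,V]$.

Two blocks in the same row or column do not overlap. The block in position $(u,v)$ is contained in
$$[2\ell u,\ 2\ell(u+1)+2g]\times[yv,\ y(v+1)+8g].$$
Consequently, blocks in different rows and different columns can overlap only inside the windows
$$[2\ell u,\ 2\ell u+2g]\times[yv,\ yv+8g],\qquad u,v\in\mathbb Z .$$
Remove every piece that meets a window. A block meets at most four windows, so it loses area $O(g^2)$. The remaining pieces form a packing of the panel.

The $g^2$ blocks have total area
$$g\sum_iU_iV_i=UV+\tfrac12\sum_{i,i'}(U_i-U_{i'})(V_i-V_{i'})=UV+O(g^2).$$
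Forming a panel thus adds waste $O(J^2)=O(x^{1/10})$ per block, and the total waste is $O(x^{3/5})$. Each group yields $\lfloor J/g\rfloor$ panels, which use at least half of its blocks. The panels therefore have total area at least $(TJ/4)\cdot2\ell y\asymp x^2$. □

**2.3. Filling the margin.** Throughout this subsection,
$$m=x^{2/5},\qquad\eta=m^{-1/2}.$$

*2.3.1. A quadrilateral of congruent tiles.*

LEMMA 5. *Let $a,b\in[1/2,1]$, let $p,q\asymp m$ be integers, and let $|\varphi|=O(\eta)$. Put $P=pa$ and $H=qb$. The quadrilateral $Q$ with vertices*
$$z_1=(0,0),\quad z_2=(P,0),\quad z_3=z_2+H(\sin\varphi,\cos\varphi),\quad z_4=(H\tan\varphi-P(\sec\varphi-1),\,H)$$
*has area $PH$. For some constant $\rho$, one can pack $pq$ tiles of size $a\times b$ into the $\rho\eta$-neighborhood of $Q$.*

PROOF. Cut $G=[0,P]\times[0,H]$ along the diagonal from $(P,0)$ to $(0,H)$. Let $\Phi:G\to Q$ be affine on each half and send $(0,0),(P,0),(P,H),(0,H)$ to $z_1,z_2,z_3,z_4$.

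On the lower half, the linear part of $\Phi$ is $e_1\mapsto e_1$, $e_2\mapsto e_2+\lambda e_1$, with $\lambda=O(\eta)$. For the upper half, put $f_1=(\cos\varphi,-\sin\varphi)$ and $f_2=(\sin\varphi,\cos\varphi)$. A direct computation gives $(z_3-z_4)\cdot f_1=P$. The linear part there is therefore $e_1\mapsto f_1+\lambda'f_2$, $e_2\mapsto f_2$, with $\lambda'=O(\eta)$. Both determinants are 1, so $Q$ has area $PH$. Moreover, $\Phi-\mathrm{id}$ is $O(\eta)$-Lipschitz.

Divide $G$ into $pq$ cells of size $a\times b$. If the center $c$ of a cell is on or below the diagonal, place an axis-parallel tile centered at $\Phi(c)$. Otherwise place a tile with sides $af_1$ and $bf_2$ centered at $\Phi(c)+D\eta(1,1)$, where $D$ is a constant. The lower tiles form disjoint horizontal rows. The upper tiles form disjoint columns of direction $f_2$.

Consider a lower center $c$ and an upper center $c'$, and write $c'-c=(ia,jb)$ with integers $i,j$. Then $i/p+j/q>0$. Suppose that $i\ge j$; the other case is symmetric. Then $i\ge1$ and $|j|=O(i)$. The abscissas of the centers of the two tiles differ by at least
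$$ia(1-O(\eta))+D\eta\ \ge\ a-O(\eta)+D\eta .$$
Their horizontal half-extents sum to $a+O(\eta)$. So they are disjoint if $D$ is large enough. Finally, every tile lies within $O(\eta)$ of the image of its cell under $\Phi$. □

*2.3.2. From quadrilaterals to a wedge.*

LEMMA 6. *Consider a right trapezoid whose parallel sides have lengths $\asymp m$ and are at distance $\asymp m^2$, and whose other two sides make an angle $\theta\asymp1/m$. Every normal list with $\asymp x^2$ pieces fills it with waste $O(x^{3/5})$.*

PROOF. We first suppose that we have batches of congruent tiles $a\times b$, with $a,b\in[1/2,1]$. The side $b$ is common to all batches, while $a$ may depend on the batch.

*Cuts.* Place the trapezoid between two vertical lines in the wedge
$$\{(u,v):u\le0,\ 0\le v\le|u|\tan\theta\}.$$
Its points are at distance $\asymp m^2$ from the apex. A *cut* is a segment joining the two walls of the wedge. Its *position* is the distance from the apex to the point where it crosses the bisector. Its *slant* is its angle with the normal to the bisector, counted positively when its upper end leans toward the apex. A cut of slant $\alpha$ makes the angle $\alpha+\theta/2$ with the vertical. Reflection in the bisector preserves positions and changes the sign of slants.

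Let $K$ be a constant to be chosen. For integers $q\asymp m$, put
$$r_q=\frac{qb+K\eta}{\theta},\qquad \kappa_q=\frac1{\theta q^2},\qquad \alpha_q=\sqrt{2/q}-(-1)^q\,\frac{\kappa_q}2 .$$
Then $\kappa_q\asymp\eta^2$ and
$$\alpha_{q-1}-\alpha_q=(-1)^q\kappa_q+O(\eta^3). \tag{3}$$
A *$q$-cut* is a cut of slant $\alpha_q$ whose position is within $\sqrt m$ of $r_q$.

*Claim.* Given a $q$-cut $S$ and a tile size $a\times b$, there is a $(q-1)$-cut $S'$ such that the region between $S$ and $S'$ can be packed with $O(m^2)$ such tiles and waste $O(\sqrt m)$.

Until $K$ is fixed, the implicit constants below do not depend on it, provided that $m$ is large. Reflect in the bisector if $q$ is odd. By (3), the slant $\alpha$ of $S$ and the required slant $\alpha'$ of $S'$ then satisfy
$$\alpha'-\alpha=\kappa_q+O(\eta^3),\qquad|\alpha'|=\sqrt{2/q}+O(\eta^2).$$
Let $r$ be the position of $S$, and choose an integer $p$ with $|r-pa-r_{q-1}|\le1$. Take the quadrilateral $Q$ of Lemma 5 with $\varphi=\alpha'+\theta/2$. We have $P=b/\theta+O(\sqrt m)$ and $\varphi^2/2=1/q+O(\eta^3)$. Hence
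$$\frac PH(\sec\varphi-1)=\kappa_q+O(\eta^3),\qquad H\cos\varphi=(q-1)b+O(\eta). \tag{4}$$
The side $z_2z_3$ has slant exactly $\alpha'$. By (4), the angle of the side $z_1z_4$ with the vertical is
$$\arctan\bigl(\tan\varphi-\kappa_q+O(\eta^3)\bigr)=\alpha+\theta/2+O(\eta^3).$$
So this side is parallel to $S$ up to an angle $O(\eta^3)$.

Translate $Q$ so that it lies at distance $\rho\eta$ above the lower wall, and at distance $\rho\eta$ from the line of $S$, on the side of the apex. Since $m\eta^3=\eta$, both $z_1$ and $z_4$ are within $O(\eta)$ of that line. Let $S'$ be the cut parallel to $z_2z_3$ at distance $\rho\eta$ beyond it. At heights $O(m)$, the horizontal distance between the lines $z_1z_4$ and $z_2z_3$ is $P+O(1)$. Thus $S'$ has position $r-P+O(1)=r_{q-1}+O(1)$, as required.

It remains to check the upper wall. The horizontal distances of $z_4$ and $z_3$ from the apex are $r_q+O(\sqrt m)$ and $r_{q-1}+O(\sqrt m)$. Above these two vertices, the wall therefore has heights
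$$qb+K\eta+O(\eta)\qquad\text{and}\qquad(q-1)b+K\eta+O(\eta).$$
By (4), the vertices themselves have heights $qb+O(\eta)$ and $(q-1)b+O(\eta)$. Fix $K$ so large that both lie below the wall, at distance at least $\rho\eta$ from it.

The convex region between $S$ and $S'$ now contains the $\rho\eta$-neighborhood of $Q$. Its vertices are within $O(\eta)$ of those of $Q$, so its area is $PH+O(m\eta)$. The tiles of Lemma 5 cover area $PH$. This proves the claim.

Apply the claim successively, with a new batch each time, through the decreasing values of $q$ for which the point of the bisector at position $r_q$ lies in the trapezoid, at distance at least $m$ from both ends. There are $O(m)$ steps, with total waste $O(m^{3/2})$. At each end a convex region of diameter $O(m)$ remains. Fill it from one more batch, using those cells of an $a\times b$ grid that it contains. This wastes $O(m)$.

*The supply of tiles.* We have used at most $Bm$ batches of at most $Bm^2$ tiles, for a constant $B$. Let the list have $n\asymp m^5$ pieces. Round their sides up to multiples of $1/G$, where $G=\lfloor\gamma m^{3/2}\rfloor$ and $\gamma>0$ is a small constant.

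At least $n/G$ pieces have the same rounded height $b$. Split them into batches of $\lceil Bm^2\rceil$ pieces of equal rounded width. At most $G\lceil Bm^2\rceil$ pieces are left over, and this is at most $n/(2G)$ if $\gamma$ is small enough. We get $\Omega(m^{3/2})$ batches, which is more than we need. Rounding costs $O(1/G)$ for each of the $O(m^3)$ tiles used. The total waste is $O(m^{3/2})=O(x^{3/5})$. □

*2.3.3. Tilting a block.*

LEMMA 7. *Let $L$ be a normal list with $\asymp x^2$ pieces. There is a constant $c_2>0$ such that $L$ fills the $h\times Y$ rectangle with waste $O(x^{3/5})$ whenever $x^{4/5}\le h\le2x^{4/5}$ and $x^{1/2}\le Y\le c_2x$.*

PROOF. Split $L$ into three nearly equal parts. Apply Lemma 1 to the first part, with $\ell=(h+1)/2$. This gives $\asymp x^{6/5}$ bars with total waste $O(x^{4/5})$. Keep the half with the least waste. Each of these has waste $O(x^{-2/5})$.

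Apply Lemma 3 with $J=1$, $M=\lceil x^{2/5}\rceil$ and $y=Y-10m$. Its hypothesis holds if $c_2$ is small enough. We get a block of width $\Lambda\in[h+1,h+3]$ and height $H=y+O(1)$. It contains $O(x)$ bars, so its entire waste is $O(x^{3/5})$.

By continuity, some $\theta\in[h^{-1/2},3h^{-1/2}]$ satisfies
$$\Lambda\cos\theta+2\sin\theta=h .$$
Move a bar whose lower side is at height $z$ to the right, by $z\tan\theta$ if it belongs to the left stack and by $(z+1)\tan\theta$ if it belongs to the right stack. Thicknesses are at most 1. So when a left bar and a right bar meet a common horizontal line, the right one moves at least as far, and no overlap arises. The bars now lie in the parallelogram
$$\{(u,v):0\le v\le H,\ -\tan\theta\le u-v\tan\theta\le\Lambda+\tan\theta\}.$$
Its area exceeds that of the block by $2H\tan\theta=O(x^{3/5})$, and its slanted sides are at distance exactly $h$.

Rotate the parallelogram and center it in the $h\times Y$ rectangle, with its slanted sides along the sides of length $Y$. Two right trapezoids of angle $\theta$ remain. Their parallel sides are at distance $h\asymp m^2$ and have lengths
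$$\tfrac12\,(Y-H\sec\theta\pm h\tan\theta).$$
These lengths are $\asymp m$, because $Y-H\sec\theta=10m+O(x^{1/5})$ and $h\tan\theta\le5m$. Fill the trapezoids from the other two parts of $L$, by Lemma 6. □

**2.4. The overall algorithm.** One *round* fills a slab whose width is prescribed and whose height is chosen by the algorithm.

Input: a width $x$ and a normal list with at least $x^2/8$ pieces.

Parameter: $c=\frac12\min(c_1,c_2,\frac14)$, where $c_1,c_2$ are the constants of Lemmas 4 and 7 for lists of $\lfloor x^2/16\rfloor$ pieces.

(1) Choose two disjoint sublists of $\lfloor x^2/16\rfloor$ pieces.

(2) Build congruent $U\times V$ panels from the first sublist (Lemma 4).

(3) Let $Y$ be the least multiple of $V$ that is at least $cx$. Choose $h\in[x^{4/5},2x^{4/5}]$ such that $x-h$ is a multiple of $U$.

(4) Tile an $(x-h)\times Y$ rectangle with panels.

(5) Fill the adjacent $h\times Y$ margin from the second sublist (Lemma 7).

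The full algorithm cuts the container into nearly square parts and distributes the pieces among them. In each part it repeatedly removes a slab, shortening the longer side. When the remaining pieces have small area compared with the remaining space, it packs them on shelves.

## 3. The analysis.

We must show that the rounds eventually place every piece. We do this in all dimensions at once, beginning with the classical shelf argument. The last side of a $d$-dimensional box is its *height*, and the other sides form its *base*.

LEMMA 8. *Let $L$ be a list of $d$-dimensional boxes with sides at most 1.*

(i) *Let $d\ge2$ and $A>1$. Then $L$ can be divided into groups of total base volume at most $A$, with maximum heights $t_1\ge\dots\ge t_r$, such that group $i$ has volume at least $(A-1)t_{i+1}$. Here $t_{r+1}=0$.*

(ii) *There is a constant $E_d$ such that, if a box $R$ has sides in $[x,2x]$ and $s(L)\le\mathrm{vol}(R)-E_dx^{d-1}$, then $L$ can be packed into $R$.*

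PROOF. (i) Sort by nonincreasing height, and close a group when the next piece would bring its base volume above $A$. Every group but the last has base volume more than $A-1$.

(ii) The case $d=1$ is trivial. For $d\ge2$, let $A$ be the volume of the base of $R$ minus $E_{d-1}x^{d-2}$. By induction, each group of (i) fits into a layer of height $t_i$. We have $\sum_it_i\le1+s(L)/(A-1)$, and this is at most the height of $R$ if $E_d$ is large enough. □

LEMMA 9. *Let $d\ge2$. If $d\ge3$, assume that Theorem 2 holds in dimension $d-1$. There is a constant $c'>0$ with the following property. Let $F$ be a $(d-1)$-dimensional box with sides in $[x,2x]$, and let $L$ be a list of $d$-dimensional boxes with sides at most 1 and $s(L)\ge x^d/2$. Then, for some $Y\in[c'x,x/2]$, the list fills $F\times[0,Y]$ with waste $O(x^{d-\beta_d})$.*

PROOF. *The plane.* Consider a round of §2.4. The choices in Step (3) are possible, and $Y\le2cx$, because $U=o(x^{4/5})$ and $V=o(x)$. There are enough panels for Step (4) because $xY\le c_1x^2$. Lemma 7 applies in Step (5) because $cx\le Y\le c_2x$. So the round fills a slab of height in $[cx,x/4]$ with waste $O(x^{3/5})$.

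Now let $F$ have length $X$. Normalize $L$, which scales lengths by $1/2$. The normal list has area at least $x^2/8\ge(X/2)^2/8$, hence at least that many pieces. Run a round with width $X/2$ and scale back. The slab has height in $[cX,X/4]\subseteq[cx,x/2]$, and normalization adds at most 7 to its waste.

*Higher dimensions.* Write $\beta=\beta_{d-1}$, and put
$$k=\lceil x^{(\beta-1)/(d-1+\beta)}\rceil,\qquad y=x/k,\qquad T=k^{d-1}=O(x^{2/5}).$$
Divide $F$ into $T$ congruent cells with sides in $[y,2y]$, each of volume $A_0$. Apply Lemma 8(i) with $A=(1-C_{d-1}y^{-\beta})A_0$. By assumption, the bases of each group can be packed into a cell. So group $i$ fits into a *plate* whose base is a cell and whose height is $t_i$. The waste of this plate is at most
$$A_0t_i-(A-1)t_{i+1}\ \le\ (A_0-A+1)t_i+A(t_i-t_{i+1}). \tag{5}$$
The total height of the plates is at least $s(L)/A_0\ge Tx/2^d$.

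Form packets of $T$ consecutive plates. Discard the last packet if it is incomplete, and discard every packet in which two heights differ by more than $1/T$. The heights are sorted and lie in $(0,1]$, so at most $T+1$ packets are discarded. Their total height is at most $T(T+1)=o(Tx)$.

Deal the other packets to the $T$ cells by Lemma 2, and stop when the mean height of the towers reaches $x/2^{d+1}$. Let $Y$ be the height of the tallest tower. Then $x/2^{d+1}\le Y\le x/2$.

The towers differ in height by at most $1/T$, so the space above them has volume $O(x^{d-1}/T)=O(y^{d-1})$. The plates used have total height at most $Tx$. By (5), their waste is $O(x^dy^{-\beta}+y^{d-1})$. Since $y\asymp x^{d/(d-1+\beta)}$, both terms have order $x^{d-d\beta/(d-1+\beta)}$. Finally,
$$\frac{d\,\beta_{d-1}}{d-1+\beta_{d-1}}=\frac{7d}{7d-4}=\beta_d .\qquad\square$$

PROOF OF THEOREMS 1 AND 2. Theorem 1 is the case $d=2$ of Theorem 2. We use induction on $d$, so Lemma 9 is available. Put $\gamma=1-\beta_d/d>0$. Call a box *balanced* if its longest side is at most twice its shortest side. We claim that, for a large enough constant $\Gamma$, a balanced box of volume $v$ holds every list $L$ with sides at most 1 and
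$$s(L)\le v-\Gamma v^\gamma. \tag{6}$$

We prove the claim by induction on the number of pieces. Let $x$ be the shortest side of the box. If $x$ is below any fixed bound, a large $\Gamma$ makes (6) impossible for a nonempty list. So we may assume that $x$ is large. If $s(L)<x^d/2$, Lemma 8(ii) gives a packing.

Otherwise, take a longest side as the height, and fill a slab by Lemma 9. Its waste is at most $C'v^\gamma$, for a constant $C'$ independent of $\Gamma$. In particular it contains at least one piece. The longest side loses at most half of its length, so the remaining box is balanced. Its volume $v'$ is at most $(1-c'/2)v$. The remaining list $L'$ satisfies
$$s(L')\le v'-(\Gamma-C')v^\gamma\le v'-\Gamma v'^{\,\gamma},$$
provided that $\Gamma\,(1-(1-c'/2)^\gamma)\ge C'$. This proves the claim.

Now let $R$ be any box with shortest side $x\ge1$, and put $C_d=\Gamma+1$. We may assume that $C_dx^{-\beta_d}<1$, since otherwise there is nothing to prove. Cut $R$ into congruent boxes with sides in $[x,2x]$, each of volume $v\ge x^d$. Assign the pieces to these boxes greedily, subject to (6). A box is closed only when its load exceeds
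$$v-\Gamma v^\gamma-1\ \ge\ (1-C_dx^{-\beta_d})\,v .$$
Hence all pieces are assigned, and the claim packs each box. □

PROOF OF THEOREM 3. Scale by $x=k$, so that the strip has width $x$ and the pieces have sides at most 1. The second assertion follows at once from Theorem 1.

For the first, apply Lemma 1 with $\ell=x+1$, and put the remainder into one more bar of size $(x+1)\times1$. Let bar $i$ have length $\Lambda_i$ and thickness $t_i\le1$. Then $\sum_it_i\Lambda_i\le k^2s(L)+O(x)$. Choose $\theta_i\in(0,3x^{-1/2})$ with $\Lambda_i\cos\theta_i+\sin\theta_i=x$. Tilted by $\theta_i$, the bar fits into the strip, inside a band of slope $\tan\theta_i$ and vertical thickness
$$t_i\sec\theta_i=\frac{t_i\Lambda_i}{x-\sin\theta_i}.$$
Place the bands one above the other along the left wall, in order of nondecreasing slope. They are disjoint inside the strip, and they reach height at most
$$\frac{k^2s(L)+O(x)}{x-3x^{-1/2}}+O(\sqrt x).$$
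Dividing by $k$ gives the result. □

## 4. Remarks.

The bound of Roth and Vaughan shows that the exponent $7/5$ in Theorem 1 cannot be raised above $3/2$, and any improvement would also apply to unit squares. For $d\ge3$, our exponent $\beta_d$ is smaller than the value $7/5$ obtained in the plane. We do not know whether unequal boxes force this loss.

The proof is constructive but not practical, mainly because of the search through 40-element sets in Lemma 4. In the plane, oblique positions occur only in the margins, whose total area in a square of side $x$ is $O(x^{9/5})$. The panels use none, so Lemma 4 may also be useful in cutting problems where tilting is forbidden.

## References

Banakh, T., O. Verbitsky, Ya. Vorobets. 2000. A Ramsey treatment of symmetry. *Electron. J. Combin.* **7** R52.

Bui, H. D. 2025. Square packing with $O(x^{0.6})$ wasted area. arXiv:2508.04603.

Chung, F., R. Graham. 2009. Packing equal squares into a large square. *J. Combin. Theory A* **116** 1167–1175.

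——, ——. 2020. Efficient packings of unit squares in a large square. *Discrete Comput. Geom.* **64** 690–699.

Coffman, E. G., Jr., M. R. Garey, D. S. Johnson, R. E. Tarjan. 1980. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.* **9** 808–826.

Erdős, P., R. L. Graham. 1975. On packing squares with equal squares. *J. Combin. Theory A* **19** 119–123.

——, R. Rado. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* **35** 85–90.

——, A. Sárközy. 1992. Arithmetic progressions in subset sums. *Discrete Math.* **102** 249–264.

Karmarkar, N., R. M. Karp. 1982. The differencing method of set partitioning. Report UCB/CSD 82/113, University of California, Berkeley.

Kenyon, C., E. Rémila. 2000. A near-optimal solution to a two-dimensional cutting stock problem. *Math. Oper. Res.* **25** 645–656.

McClenagan, R. 2026. Optimally packing a large square by unit squares. arXiv:2602.01484.

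Meir, A., L. Moser. 1968. On packing of squares and cubes. *J. Combin. Theory* **5** 126–134.

Moon, J. W., L. Moser. 1967. Some packing and covering theorems. *Colloq. Math.* **17** 103–110.

Roth, K. F., R. C. Vaughan. 1978. Inefficiency in packing squares with unit squares. *J. Combin. Theory A* **24** 170–186.

Wang, S., T. Dong, J. Li. 2016. A new result on packing unit squares into a large square. arXiv:1603.02368.
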